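# A Short Analysis of Doubling Batch Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Zinkevich showed that batch gradient descent, warm-started on batches of doubling size, reaches an error of order $1/m$, up to a $\log\log m$ factor, at the cost of a number of passes that does not grow with the number $m$ of examples. The setting is quadratically regularized learning from i.i.d. convex losses with bounded, Lipschitz gradients. In this paper, we give a simpler proof that never mentions the minimizer of a batch. We bound the final distance to the optimum by one geometrically weighted sum and apply one concentration inequality to that sum. For the same algorithm and assumptions, this also removes the dimension and the $\log\log m$ term from the bound.

## 1 Regularized Learning Problems

Let $L_1,\dots,L_m$ be drawn independently from a distribution $D^*$ over convex, differentiable losses $L:\mathbf R^d\to\mathbf R$. Fix $G,H,\lambda>0$, and assume that every loss has a gradient that is $H$-Lipschitz and has Euclidean norm at most $G$. The cost of the first $n$ examples and the true cost, assumed finite, are

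$$f_n(w)=\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^nL_i(w),\qquad f(w)=\frac\lambda2\|w\|^2+\mathbf E\,L(w).\tag{1}$$

We want to approach $w^*=\operatorname{argmin}_w f(w)$. Bounded gradients let us differentiate under the expectation, so $\lambda w^*=-\mathbf E\,\nabla L(w^*)$. Hence $\lambda\|w^*\|\le G$, and the gradient of a batch at $w^*$ is an average of independent, centered vectors:

$$g_n:=\nabla f_n(w^*)=\frac1n\sum_{i=1}^n\bigl(\nabla L_i(w^*)-\mathbf E\,\nabla L(w^*)\bigr).\tag{2}$$

Zinkevich [11] proposed the following algorithm, which reads its data sequentially. We omit his initial random shuffle, since it does not change the distribution of an i.i.d. sample.

**Algorithm 1** Doubling Batch Gradient Descent [11]

```
Input: losses L_1, ..., L_m, steps per epoch T, step size η.
w ← 0,  n ← 1
loop
    repeat T times:  w ← w − η ∇f_n(w)        {one epoch}
    if n = m then return w
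    n ← min(2n, m)
end loop
```

The proof in [11] follows a moving target, the minimizer of the current batch. It places all of these minimizers near $w^*$ using strong convexity, Hoeffding's inequality, and union bounds over coordinates and over epochs. It then imports a contraction lemma to bring the iterate near the current minimizer. Whenever the batch grows, it transfers the estimate from the old minimizer, through $w^*$, to the new one.

Later analyses of nested batches also pass from one empirical problem to the next. Daneshmand, Lucchi and Hofmann [4] and Mokhtari and Ribeiro [7] do so in expectation, starting from an assumed uniform convergence bound. Dereziński et al. [5] do so with high probability for linear prediction, using a uniform convergence lemma, and retain a $\log\log$ term. These papers cover optimizers that we do not consider. Zhu, Heath and Mitra [10] give a short high-probability analysis of a different algorithm, which draws a fresh batch at every step. They use a union bound over steps and have extra logarithmic factors. Our question is:

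> Can the warm start be analyzed without asking how well any batch has been optimized?

It can, because the vectors $g_n$ already control the distance to $w^*$. The ingredients are familiar. Measuring gradient noise only at the optimum is standard for stochastic gradient descent [1, 8]. Recursions that contract toward a population parameter up to a statistical error appear, for example, in [2]. Inequality (5) below is the usual argument behind co-coercivity [9, Theorem 2.1.5], and treating the norm of an average by bounded differences is textbook material [3, Chapter 6]. Our contribution is to combine them so that all of the overlapping batches are handled at once.

## 2 Direct Analysis of Doubling Batch Gradient Descent

Write $\kappa=H/\lambda$ and, for $\delta\in(0,1)$, put $C_0=\frac G\lambda\sqrt{8\ln(2/\delta)}$.

**Theorem 1** *Under the assumptions of Section 1, run Algorithm 1 with $\eta=\frac1{H+\lambda}$ and any integer $T\ge(\kappa+1)\ln3$. With probability at least $1-\delta$, its output $\hat w$ satisfies*

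$$\|\hat w-w^*\|\le\frac{2C_0}{\sqrt m}\qquad\text{and}\qquad f(\hat w)-f(w^*)\le\frac{2(H+\lambda)C_0^2}{m}.$$

Theorem 2 of [11] takes $T=\lceil(\kappa+1)\ln(1+2\sqrt2)\rceil$ and asserts an error of $4(H+\lambda)C^2/m$, by way of a distance of $2C/\sqrt m$, where for $m\ge2$

$$C=\frac G\lambda\sqrt{8d\,\ln\frac{2d\log_2m}{\delta}}.\tag{3}$$

Since $1+2\sqrt2>3$ and $C\ge\sqrt d\,C_0$, Theorem 1 contains both bounds.¹

We use two standard facts. First, if $\nabla F$ is $M$-Lipschitz, then integrating along a segment gives

$$F(x+y)\le F(x)+\nabla F(x)\cdot y+\tfrac M2\|y\|^2.\tag{4}$$

The second is McDiarmid's inequality [6]: if $Z$ is a function of $m$ independent random variables, and replacing any one of them changes $Z$ by at most $c$, then $Z\le\mathbf EZ+c\sqrt{(m/2)\ln(1/\delta)}$ with probability at least $1-\delta$.

The proof needs one lemma, which holds for every sample.

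**Lemma 2** *With $\eta$ and $T$ as in Theorem 1, if an epoch with batch size $n$ starts at $w$ and ends at $w'$, then*

$$\|w'-w^*\|\le\tfrac13\|w-w^*\|+\|g_n\|/\lambda.$$

**Proof:** Write $f_n(w^*+x)=f_n(w^*)+g_n\cdot x+\frac\lambda2\|x\|^2+h(x)$. The remainder $h$ is the average loss minus its tangent at $w^*$. So $h$ is convex and nonnegative, $h(0)=0$, and $\nabla h$ is $H$-Lipschitz. For $p=\nabla h(x)$, applying (4) and then convexity gives

$$0\le h\Bigl(x-\frac pH\Bigr)\le h(x)-\frac{\|p\|^2}{2H}\le p\cdot x-\frac{\|p\|^2}{2H}.\tag{5}$$

Thus $\|p\|^2\le2Hp\cdot x$, which is the same as $\|Hx-p\|\le H\|x\|$. A gradient step takes $w^*+x$ to $w^*+x^+$, where $x^+=x-\eta(g_n+\lambda x+p)=\eta(Hx-p-g_n)$. Since $\eta H=1-\eta\lambda$,

$$\|x^+\|\le(1-\eta\lambda)\|x\|+\eta\|g_n\|.$$

Apply this $T$ times, using $(1-\eta\lambda)^T\le e^{-T/(\kappa+1)}\le\frac13$ and $\eta\sum_{t\ge0}(1-\eta\lambda)^t=1/\lambda$. ■

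**Proof (of Theorem 1):** List the $K$ batch sizes from last to first, as $n_0=m,\ n_1,\dots,n_{K-1}=1$. Each batch is at most twice the one run before it, so $m/n_j\le2^j$ and $m\le2^K$. The initial distance is at most $G/\lambda$, so Lemma 2 gives

$$\lambda\|\hat w-w^*\|\le Z:=3^{-K}G+\sum_{j=0}^{K-1}3^{-j}\|g_{n_j}\|.\tag{6}$$

By (2) and independence, $\mathbf E\|g_n\|^2\le G^2/n$. Hence $\mathbf E\|g_{n_j}\|\le2^jG/\sqrt m$, and

$$\mathbf EZ\le\frac G{\sqrt m}\sum_{j=0}^K\Bigl(\frac23\Bigr)^j\le\frac{3G}{\sqrt m}.$$

Replacing one example moves $g_{n_j}$ by at most $2G/n_j\le2^j\cdot2G/m$. By the same geometric series, it changes $Z$ by at most $6G/m$. McDiarmid's inequality now gives, with probability at least $1-\delta$,

$$\|\hat w-w^*\|\le\frac Z\lambda\le\frac{3G}{\lambda\sqrt m}\Bigl(1+\sqrt{2\ln(1/\delta)}\Bigr)\le\frac{2C_0}{\sqrt m}.$$

The last step is Cauchy–Schwarz: $\bigl(1+\sqrt{2\ln(1/\delta)}\bigr)^2\le\bigl(\frac1{\ln2}+2\bigr)\ln\frac2\delta\le\frac{32}9\ln\frac2\delta$. Finally, $\nabla f(w^*)=0$, so (4) gives $f(\hat w)-f(w^*)\le\frac{H+\lambda}2\|\hat w-w^*\|^2$. ■

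The batch sizes add up to $2m-1$ when $m$ is a power of two, and to less than $3m$ in general. The algorithm therefore evaluates fewer than $3mT$ gradients of single losses. At $O(d)$ operations each, and with $T$ as in [11], the cost is $O((\kappa+1)md)$, as it is there.

## 3 Conclusion

Going back one epoch shrinks the batch by a factor of at most two, and shrinks its weight in (6) by a factor of three. The whole run therefore obeys the same concentration bound as the single vector $g_m$, up to the factor $\sum_j(2/3)^j=3$. The batch minimizers, their estimation error, the transfer between them, and both union bounds drop out of the analysis. Reusing examples causes no difficulty, because probability enters only through gradients at the fixed point $w^*$.

---

¹ We read the theorem of [11] as its proof requires. It concerns the doubling algorithm (Algorithm 2 there, although the statement says 3), starts from $w=0$, and holds with probability $1-\delta$. Its last step uses the constant $H$ for the true cost as well as for the sample. The factor $G$ in (3) stands outside the square root, as Lemmas 1 and 3 there dictate. If $G$ is taken to bound only each coordinate of the gradient, apply Theorem 1 with $\sqrt d\,G$; the bounds of [11] still follow, because $\sqrt d\,C_0\le C$.

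## A Using Only Hoeffding's Inequality

This appendix is not needed for Theorem 1. It shows that Lemma 2 also gives the original bound quickly with only the concentration inequality used in [11]. That inequality says that an average of $n$ independent centered variables, each confined to an interval of length $2G$, exceeds $t$ in absolute value with probability at most $2e^{-nt^2/(2G^2)}$.

Let $m\ge2$ and $\beta=\delta/(2d\log_2m)\le\frac12$. By (2) and (3), a given coordinate of $g_n$ exceeds $\lambda C/\sqrt{dn}$ in absolute value with probability at most $2\beta^4\le\beta/4$. There are $d$ coordinates and $\lceil\log_2m\rceil+1\le3\log_2m$ epochs. So with probability at least $1-\delta$, every batch satisfies $\|g_n\|/\lambda\le C/\sqrt n$.

On this event, Lemma 2 shows that an epoch starting within $3C/\sqrt n$ of $w^*$ ends within $2C/\sqrt n\le3C/\sqrt{2n}$, which is the starting condition for the next epoch. The first epoch starts within $G/\lambda\le C$. By induction $\|\hat w-w^*\|\le2C/\sqrt m$, and (4) bounds the error by $2(H+\lambda)C^2/m$. ■
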